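\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dec}{dec}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Reduction from Complementary-Label Learning to
Probability Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Reduction to Probability Estimates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Complementary-label learning (CLL) asks for a multi-class classifier when each
training label only rules out a class. Lin and Lin reduced CLL to probability
estimation: if an estimator has Kullback--Leibler (KL) risk $R$, then decoding
it to the nearest row of the transition matrix has error at most
$4\sqrt{2R}/\gamma$, where $\gamma$ is the smallest $L_1$ distance between two
rows. Their proof combines a decoding argument with the inequalities of Markov,
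Pinsker and Jensen. In this paper, we give a self-contained proof of a few
lines. It needs only the triangle inequality, two terms of the logarithmic
series, and the non-negativity of a variance. The same lines bound the error by
$32R/\gamma^2$, the square of the original bound. They also show that a mildly
inaccurate transition matrix causes no additive error.
\end{abstract}

\section{Introduction}\label{sec:intro}
Ruling out one class is often easier for an annotator than finding the right
one. \emph{Complementary-label learning} (CLL) studies how to train a
classifier from such answers alone.

Ishida et al.~\cite{ishida} introduced the problem with uniformly drawn
complementary labels. Yu et al.~\cite{yu} allowed a non-uniform generation,
described by a transition matrix. Lin and Lin~\cite{lin} proposed
\emph{complementary probability estimates} (CPE), where the learner estimates
the distribution of the complementary label and outputs the class whose row of
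the matrix is nearest. Mai et al.~\cite{mai} recently applied CPE to problems
with many classes.

The main theorem behind CPE \cite[Proposition~2]{lin} bounds the classification
error by the estimation error. Its original proof, the only one we know of, is
not long, but it leaves the analytic step to Pinsker's inequality. That
inequality is stronger than the theorem needs, and the order of the remaining
steps loses a square root. This paper makes two contributions.
\begin{enumerate}
\item We prove the whole theorem, with its original constants, from first
principles. The KL bound becomes one chain of inequalities for a single
example, followed by an expectation.
\item We obtain stronger conclusions from the same chain: an error bound that is
linear in the KL risk, and a guarantee for inaccurate transition matrices that
has no additive term.
\end{enumerate}
The individual inequalities are classical. They come from the analysis of output
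codes~\cite{guruswami,allwein} and from the work of Marton~\cite{marton}, as
detailed in Section~\ref{subsec:connection}.

\section{Problem Setup}\label{sec:setup}
This section recalls the two learning problems in the notation of~\cite{lin}.

\subsection{Ordinary-label learning}
Let $\mathcal D$ be any distribution on $\mathcal X\times[K]$, where
$[K]=\{1,\dots,K\}$. The error of a classifier $h$ is
$R_{01}(h)=P_{(x,y)\sim\mathcal D}(h(x)\ne y)$. We write $\Delta^K$ for the set
of probability vectors on $[K]$, and $z_+=\max\{z,0\}$. All functions are assumed
measurable, and logarithms are natural.

\subsection{Complementary-label learning}
In place of $y$, the learner sees a label $\bar y$ drawn from the row
$T_y\in\Delta^K$ of a \emph{transition matrix} $T$. An estimator is a map
$\bar f\colon\mathcal X\to\Delta^K$. For a loss $d$ on pairs of probability
vectors, its risk and its decoded classifier are
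\[
R(\bar f;d)=\E_{(x,y)\sim\mathcal D}\,d(\bar f(x),T_y),\qquad
\dec(\bar f;d)(x)\in\argmin_{k\in[K]}d(\bar f(x),T_k),
\]
with ties broken in any way. The training loss is the KL divergence
\[
\ell(q,p)=\sum_{k:\,p_k>0}p_k\log\frac{p_k}{q_k},
\]
which may be $+\infty$. The separation of the rows is measured by
\[
\gamma_d=\min_{i\ne j}d(T_i,T_j),\qquad
\gamma=\min_{i\ne j}\lVert T_i-T_j\rVert_1 .
\]
Since the bounds divide by these numbers, we take them to be positive. Nothing
else is assumed about $T$.

\section{Proposed Analysis}\label{sec:analysis}
Section~\ref{subsec:motivation} explains where the original argument can be
simplified. Section~\ref{subsec:method} describes the new argument and states
its results. Section~\ref{subsec:connection} relates it to earlier work.

\subsection{Motivation}\label{subsec:motivation}
Pinsker's inequality states that $\ell(q,p)\ge\frac12\lVert p-q\rVert_1^2$. Its
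sharp constant requires balancing the coordinates where $q$ is too small against
those where $q$ is too large. The usual proofs do this by a log-sum reduction to
two points followed by a calculus argument, or by a specially chosen rational
bound on the logarithm followed by a weighted Cauchy--Schwarz inequality.

Decoding needs no such balance. The coordinates where $q$ is too small already
carry half of $\lVert p-q\rVert_1$. On those coordinates the logarithmic series
has non-negative terms, so it can simply be truncated.

\subsection{Methodology}\label{subsec:method}
\subsubsection{Overview}
Fix an example $(x,y)$ and draw $\bar y$ from $T_y$. We work with the relative
amount by which $\bar f$ underestimates the probability of the drawn label,
\[
Z=1-\bar f_{\bar y}(x)/T_{y\bar y}.
\]
A wrong $L_1$ decoding forces $\E Z_+\ge\gamma/4$, while the KL loss
$\E[-\log(1-Z)]$ is at least $\frac12(\E Z_+)^2$. Every mistake therefore costs
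at least $\gamma^2/32$ in KL loss.

\subsubsection{Inference Phase: Decoding}
Averaging over the examples gives the following result.

\begin{proposition}\label{prop:main}
Every estimator $\bar f$ and every distance $d$ on $\Delta^K$ satisfy
\begin{equation}\label{eq:metric}
R_{01}\big(\dec(\bar f;d)\big)\le\frac{2}{\gamma_d}R(\bar f;d).
\end{equation}
For the $L_1$ decoder and the KL divergence $\ell$,
\begin{equation}\label{eq:kl}
R_{01}\big(\dec(\bar f;L_1)\big)\le
\min\left\{\frac{32}{\gamma^2}R(\bar f;\ell),\;
\frac{4\sqrt2}{\gamma}\sqrt{R(\bar f;\ell)}\right\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:main} contains the complete proof. Inequality~\eqref{eq:metric}
and the square-root bound in~\eqref{eq:kl} together are exactly Proposition~2
of~\cite{lin}. The linear bound is the square of the square-root bound, so it is
the better one whenever they are below~$1$.

The argument also covers labels that are generated by a matrix $T'$ while the
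decoder still uses $T$. As in~\cite{lin}, the risk is then measured against $T'$,
and we write $R'(\bar f;\ell)=\E_{(x,y)\sim\mathcal D}\,\ell(\bar f(x),T'_y)$.

\begin{corollary}\label{cor:noise}
Let $\epsilon=\max_k\lVert T'_k-T_k\rVert_1$. If $2\epsilon<\gamma$, then
\begin{equation}\label{eq:noise-new}
R_{01}\big(\dec(\bar f;L_1)\big)\le
\frac{32}{(\gamma-2\epsilon)^2}R'(\bar f;\ell).
\end{equation}
Consequently, for every value of $\epsilon$,
\begin{equation}\label{eq:noise-old}
R_{01}\big(\dec(\bar f;L_1)\big)\le
\frac{4\sqrt2}{\gamma}\sqrt{R'(\bar f;\ell)}+\frac{2\epsilon}{\gamma}.
\end{equation}
\end{corollary}

This is proved in Appendix~\ref{app:noise}. Inequality~\eqref{eq:noise-old} is
Corollary~1 of~\cite{lin}, and it retains the term $2\epsilon/\gamma$ even for a
perfect estimator. By~\eqref{eq:noise-new}, the error in fact tends to zero with
$R'(\bar f;\ell)$ as long as $2\epsilon<\gamma$.

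\subsection{Connection to Previous Methods}\label{subsec:connection}
Table~\ref{table:compare} lists what each proof uses. For~\eqref{eq:metric},
we keep the geometric idea of~\cite{lin} and write it as one pointwise
inequality. The main simplification concerns~\eqref{eq:kl}. Pinsker's inequality
is no longer needed, and the bound does not pass through the averaged $L_1$ risk.

\begin{table}[t]
\caption{Ingredients of the two proofs of the KL bound.}\label{table:compare}
\centering
\begin{scriptsize}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Step & Lin and Lin~\cite{lin} & This paper\\
\midrule
Decoding & triangle inequality & triangle inequality\\
From KL to $L_1$ & Pinsker's inequality (cited) & two series terms, variance $\ge0$\\
Averaging over examples & Markov's and Jensen's inequalities & one expectation\\
\midrule
Bound obtained & $4\sqrt{2R}/\gamma$ & $32R/\gamma^2$, hence $4\sqrt{2R}/\gamma$\\
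\bottomrule
\end{tabular}
\end{scriptsize}
\end{table}

The decoding step is the minimum-distance argument for error-correcting output
codes~\cite{dietterich,guruswami,klautau}, with the rows of $T$ as codewords.
Charging a fixed amount of loss to each misclassified example is also how Allwein
et al.~\cite{allwein} analyze such codes. The quantity $\E[Z_+^2]$ is known as
Marton's divergence. Its bound by twice the KL divergence is due to
Marton~\cite[Lemma~3.2]{marton} and was strengthened by
Samson~\cite[Lemma~2]{samson}; see also~\cite{sason}. Our proof does not invoke
these results, because the one direction it needs is immediate from the series.
What we add is the observation that this easy direction gives exactly the
constant of~\cite{lin}, and gives the linear bound when applied to each example.
A reader who prefers to cite Pinsker's inequality may use it in place
of~\eqref{eq:chain} below, which improves $32$ to $8$.

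\section{Conclusion}\label{sec:conclusion}
The reduction from CLL to probability estimates rests on one elementary fact: a
misclassified example has KL loss at least $\gamma^2/32$. Proving this fact
directly recovers the guarantee of Lin and Lin, removes its square root, and
removes the additive penalty for a mildly inaccurate transition matrix. Like the
original bounds, these control the total error. They do not address the excess
over the Bayes error when $y$ is not determined by $x$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Fix $(x,y)$ and put $p=T_y$ and $q=\bar f(x)$. Let $\hat y$ be the decoded label,
and let $I$ be the indicator of $\hat y\ne y$. Since $T_{\hat y}$ is a row nearest
to $q$,
\begin{equation}\label{eq:triangle}
\gamma_d I\le d(T_{\hat y},p)\le d(q,T_{\hat y})+d(q,p)\le2d(q,p).
\end{equation}
Averaging over $(x,y)$ gives~\eqref{eq:metric}.

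Now let $d=L_1$. With $(x,y)$ still fixed, draw $\bar y\sim p$ and set
$Z=1-q_{\bar y}/p_{\bar y}\le1$. Because $p$ and $q$ both sum to one,
\[
\E Z=1-\sum_{k:\,p_k>0}q_k\ge0,\qquad
\E Z_+=\sum_k(p_k-q_k)_+=\tfrac12\lVert p-q\rVert_1 .
\]
For $z\le1$ we have $-\log(1-z)\ge z+\frac12z_+^2$. Indeed, for $z\le0$ this is
$\log u\le u-1$, and for $z\ge0$ it truncates the series $z+z^2/2+z^3/3+\cdots$.
As the variance of $Z_+$ is non-negative,
\begin{equation}\label{eq:chain}
\ell(q,p)=\E[-\log(1-Z)]\ge\tfrac12\E[Z_+^2]\ge\tfrac12(\E Z_+)^2
=\tfrac18\lVert p-q\rVert_1^2 .
\end{equation}
By~\eqref{eq:triangle}, the right side is at least $\gamma^2I/32$. Averaging over
$(x,y)$ gives $R_{01}\le32R(\bar f;\ell)/\gamma^2$. The square-root bound follows
because $R_{01}\le\sqrt{R_{01}}$.\qed

\subsection{Proof of Corollary~\ref{cor:noise}}\label{app:noise}
If $2\epsilon\ge\gamma$, the right side of~\eqref{eq:noise-old} is at least $1$,
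so suppose that $2\epsilon<\gamma$. When $I=1$, inequality~\eqref{eq:triangle}
gives $\gamma\le2\lVert q-T_y\rVert_1\le2\lVert q-T'_y\rVert_1+2\epsilon$.
Inequality~\eqref{eq:chain} holds for any two probability vectors, so for every
example
\[
\ell(q,T'_y)\ge\tfrac18\lVert q-T'_y\rVert_1^2
\ge\tfrac1{32}(\gamma-2\epsilon)^2I .
\]
Averaging proves~\eqref{eq:noise-new}. Finally, $R_{01}\le1$ yields
\[
\gamma R_{01}\le(\gamma-2\epsilon)\sqrt{R_{01}}+2\epsilon
\le4\sqrt{2R'(\bar f;\ell)}+2\epsilon ,
\]
which is~\eqref{eq:noise-old}.\qed

\end{document}
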